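# ON THE ADMISSIBLE OSCILLATION OF THE STEP SIZES IN THE INERTIAL PROXIMAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inertial proximal method with constant inertia $\alpha\in\,]0,1[$, applied to a closed proper convex function that attains its minimum on a real Hilbert space. We ask how much the step sizes may oscillate. Let $\kappa^*(\alpha)$ be the supremum of those $\kappa$ for which weak convergence to a minimizer is guaranteed whenever the ratio of any two steps is at most $\kappa$. It is infinite for $\alpha\le 1/3$. We prove that it is finite for every $\alpha>1/3$ and that, up to absolute constant factors, $\log\kappa^*(\alpha)$ equals $\sqrt{1-\alpha}\,(3\alpha-1)^{-2}\log(4/(3\alpha-1))$. The upper bound is realized by attracting cycles, with periodic steps and smooth strongly convex functions of finitely many variables. On the other hand, in each fixed finite dimension the inertia can be taken slightly above $1/3$ with arbitrary steps bounded away from zero.

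**Key words.** inertial proximal method, nonmonotone step sizes, convexity, weak convergence, periodic orbit, self-contracted sequence

**AMS subject classifications.** 65K05, 90C25, 47J25, 39A30

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R\cup\{\infty\}$ be closed, proper, and convex, and consider the recursion

$$\frac1{\lambda_k}\big(u_k-(1+\alpha)u_{k-1}+\alpha u_{k-2}\big)+\partial f(u_k)\ni0,\qquad k\ge1,\tag{1.1}$$

where $0<\alpha<1$, $\lambda_k>0$, and $u_{-1},u_0\in H$ are given. This is the *inertial proximal method* with constant inertia. Alvarez [1] obtained it from an implicit discretization of the damped oscillator $u''+\gamma u'+\nabla f(u)=0$.

For the proximal method without inertia, the order in which the steps are used is irrelevant to convergence: if $f$ has a minimizer, a positive lower bound on $\lambda_k$ suffices [12]. The convergence theorem of [1] asks for more. It allows any $\alpha<1$, but the steps must be bounded and the quotient $\alpha/\lambda_k$, which acts as a mass in the discrete energy, must be nonincreasing. Hence a step can never be reduced. It is natural to ask whether this monotonicity is needed and, if so, how large a violation of it can be tolerated.

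Alvarez and Attouch [2] showed that for $\alpha<1/3$ any steps bounded away from zero will do, even when $\partial f$ is replaced by a maximal monotone operator. Above $1/3$, the results known to us compare each step with the preceding one. Johnstone and Moulin [8] use nondecreasing steps in a forward-backward scheme. Attouch, Chbani, and Riahi [3] treat general parameters under a growth condition which, for constant inertia, is essentially $\alpha\lambda_k\le\lambda_{k-1}$. If the steps may jump freely within an interval, this requires the ratio of its endpoints to be at most $1/\alpha<3$. In the negative direction, cycles are known for the *explicit* heavy ball method with constant parameters [6, 9]. For the implicit scheme they are excluded by [1] when the step is constant, however large it is.

We call $\sup_k\lambda_k/\inf_k\lambda_k$ the *oscillation* of the steps. Let $\kappa^*(\alpha)$ be the supremum of the numbers $\kappa\ge1$ with the following property: for every $H$, every $f$ having a minimizer, and all steps of oscillation at most $\kappa$, every solution of (1.1) converges weakly to a minimizer. Our main result (Theorem 3.4) states that

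$$\log\kappa^*(\alpha)\asymp\frac{\sqrt{1-\alpha}}{(3\alpha-1)^2}\,\log\frac4{3\alpha-1}\qquad\text{for }\ \frac13<\alpha<1,\tag{1.2}$$

where $\asymp$ means equality up to absolute constant factors. Thus some restriction on bounded steps is needed as soon as $\alpha>1/3$, although just above $1/3$ it is extremely mild. For large $\kappa$, the inertia that is safe for all steps of oscillation $\kappa$ exceeds $1/3$ by an amount of order $\sqrt{\log\log\kappa/\log\kappa}$.

Section 2 contains the convergence results. In section 2.2 we show that $\alpha<2\sqrt\kappa/(1+\kappa)$ is sufficient. In section 2.3 we treat $\alpha$ near $1/3$ by an induction on the excursions of $f(u_k)$ above its running minimum. The same induction shows that in $\mathbb R^n$ the value $1/3$ can be exceeded, by an amount depending on $n$, with arbitrary steps bounded away from zero. In section 3 we construct attracting cycles for smooth strongly convex functions and deduce (1.2). Section 4 lists some questions that remain open.

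## 2. Convergence without monotonicity

In this section $\{u_k\}$ solves (1.1), $\kappa\in[1,\infty]$ is the oscillation of the steps, and we assume

$$(h)\qquad \operatorname{Argmin}f\ne\emptyset\quad\text{and}\quad\inf_k\lambda_k>0.$$

### 2.1. Basic estimates

Set $\varepsilon:=3\alpha-1$, $f_k:=f(u_k)$, and

$$d_k:=u_k-u_{k-1},\qquad a_k:=d_k-d_{k-1},\qquad p_k:=\alpha d_{k-1}-d_k=-(1-\alpha)d_k-\alpha a_k .$$

Then (1.1) reads $p_k\in\lambda_k\partial f(u_k)$, that is,

$$\lambda_k(f_k-f(x))\le\langle p_k,u_k-x\rangle\qquad\text{for all }x\in H.\tag{2.1}$$

In particular,

$$\lambda_k(f_k-f_{k-1})\le\langle p_k,d_k\rangle\qquad\text{for }k\ge2.\tag{2.2}$$

Given a *base point* $z$ with $f(z)<\infty$, write $x_k:=u_k-z$ and $F_k:=\lambda_k(f_k-f(z))$. We use the energy of [2],

$$V_k:=|x_k|^2-\alpha|x_{k-1}|^2+2\alpha|d_k|^2=(1-\alpha)|x_k|^2+2\alpha\langle x_k,d_k\rangle+\alpha|d_k|^2.$$

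Expanding the squares gives $V_k-V_{k-1}=-2\langle p_k,x_k\rangle-\alpha|a_k|^2+\varepsilon|d_k|^2$. Hence, by (2.1),

$$V_k-V_{k-1}+2F_k+\alpha|a_k|^2\le\varepsilon|d_k|^2.\tag{2.3}$$

The following lemma is essentially contained in [1, 2].

**Lemma 2.1.** *Assume $(h)$. If $\alpha\le1/3$, or if $\sum|d_k|^2<\infty$, then $\sum(f_k-\min f)<\infty$ and $u_k$ converges weakly to a minimizer of $f$.*

*Proof.* Take $z\in\operatorname{Argmin}f$. The positive part of the right-hand side of (2.3) is summable, so $V_k$ is bounded above. Since $|x_k|^2\le\alpha|x_{k-1}|^2+V_k$, the sequence $\{x_k\}$ is bounded, and then $V_k$ is also bounded below. It follows that $V_k$ converges and $\sum(F_k+|a_k|^2)<\infty$. This proves the first assertion and shows that weak cluster points are minimizers.

For each fixed $L$ we have $Ld_k=u_{k+L}-u_k+o(1)$, whence $d_k\to0$. Thus $|x_k|^2-\alpha|x_{k-1}|^2$ converges, and so does $|x_k|$. We conclude by Opial's lemma [11]. ∎

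### 2.2. Moderate oscillation

For small $\kappa$ it is enough to replace the variable mass in the energy of [1] by a well-chosen constant.

**Theorem 2.2.** *Assume $(h)$ and $\kappa<\infty$. If $\alpha<2\sqrt\kappa/(1+\kappa)$, then $\sum|d_k|^2<\infty$, and the conclusions of Lemma 2.1 hold.*

*Proof.* Let $\bar\lambda:=\sqrt\kappa\,\inf_k\lambda_k$ and $\mu_k:=\bar\lambda/\lambda_k\in[\kappa^{-1/2},\kappa^{1/2}]$. Set $E_k:=\bar\lambda f_k+\frac\alpha2|d_k|^2$. By (2.2) and Young's inequality,

$$\begin{aligned}E_k-E_{k-1}&\le-\mu_k(1-\alpha)|d_k|^2+\alpha(1-\mu_k)\langle a_k,d_k\rangle-\frac\alpha2|a_k|^2\\&\le-\mu_k\Big[1-\frac\alpha2\Big(\mu_k+\frac1{\mu_k}\Big)\Big]|d_k|^2.\end{aligned}$$

The bracket is at least $1-\alpha(1+\kappa)/(2\sqrt\kappa)>0$, and $E_k$ is bounded below. ∎

### 2.3. Inertia close to one third

At $\alpha=1/3$, Theorem 2.2 only allows $\kappa<17+12\sqrt2$. Much more is true near this value.

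**Theorem 2.3.** *There are absolute constants $c_0,\varepsilon_0>0$, and for each $n\ge1$ a number $\varepsilon_n>0$, with the following property. Assume $(h)$ and either*

(i) $0<\varepsilon\le\varepsilon_0$ *and* $\log\kappa\le c_0\,\varepsilon^{-2}\log(1/\varepsilon)$, *or*

(ii) $H=\mathbb R^n$ *and* $0<\varepsilon\le\varepsilon_n$.

*Then $\sum|d_k|^2<\infty$, and the conclusions of Lemma 2.1 hold.*

Case (ii) needs a geometric lemma. A finite sequence $y_1,\dots,y_T$ is *self-contracted* if $|y_j-y_l|\le|y_i-y_l|$ whenever $i\le j\le l$. We use the following theorem of [5], which extends a result of Manselli and Pucci [10]: there is $\Lambda=\Lambda(n)$ such that every self-contracted sequence in $\mathbb R^n$ satisfies $\sum_i|y_{i+1}-y_i|\le\Lambda\operatorname{diam}\{y_i\}$.

**Lemma 2.4.** *For each $n$ there exist $\delta_n\in\,]0,1/40]$ and $C_n$ such that the following holds. Let $D\ge1$, and let $y_1,\dots,y_T\in\mathbb R^n$ satisfy $1/2\le|y_i-y_j|\le D$ for $i\ne j$ and*

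$$|y_j-y_l|\le(1+\delta_n)\big(|y_i-y_l|+4\big)\qquad\text{for }i\le j\le l.$$

*Then $T\le C_nD^{3/2}$.*

*Proof.* Choose $K\ge2$ with $K^{3/2}\ge2\Lambda K+2$. There is $\nu\in\,]0,1]$ such that a sequence has at most $K^{3/2}$ terms if its diameter is at most $1$, its consecutive terms are at least $1/(2K)$ apart, and $|y_j-y_l|\le|y_i-y_l|+\nu$ for $i\le j\le l$. Indeed, otherwise we keep the first $\lfloor K^{3/2}\rfloor+1$ terms and let $\nu\to0$. Compactness then gives a self-contracted sequence of diameter at most $1$ and length greater than $\Lambda$.

Set $\delta_n:=\min\{\nu/2,1/40\}$ and suppose $D\ge16/\nu$. Cut the given sequence into consecutive blocks, opening a new block at the first point whose distance to the initial point of the current block is at least $D/(2K)$. The initial points, divided by $D$, satisfy the three conditions above. So there are at most $K^{3/2}$ blocks, each of diameter at most $D/K$.

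Repeat the procedure within each block until the bound on the diameters falls below $16/\nu$. This produces at most $(KD)^{3/2}$ blocks. By comparison of volumes, each of them contains at most $(1+64/\nu)^n$ points. ∎

*Proof of Theorem 2.3.* Let $\delta:=1/40$ in case (i) and $\delta:=\delta_n$ in case (ii). We may suppose $\varepsilon\le10^{-3}$, so that $1/3<\alpha<2/5$. From $2|\langle x,d\rangle|\le\frac54|x|^2+\frac45|d|^2$ we get, for any base point,

$$|x_k|^2+|d_k|^2\le15V_k.\tag{2.4}$$

Define the *gain* at step $k$ by

$$q_k:=\varepsilon|d_k|^2-F_k-\tfrac16|a_k|^2.$$

By (2.3),

$$V_k-V_{k-1}+F_k+\tfrac16|a_k|^2\le q_k.\tag{2.5}$$

Moreover, since $|d_k|^2\le2|d_{k-1}|^2+2|a_k|^2$,

$$q_k\le2\varepsilon|d_{k-1}|^2\qquad\text{whenever }F_k\ge0.\tag{2.6}$$

We claim that, for all integers $1\le s\le t$ and every base point $z$ with $f(z)\le\min_{s\le k\le t}f_k$,

$$\sum_{k=s+1}^tq_k\le\delta V_s.\tag{2.7}$$

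In view of (2.5), this implies

$$V_t+\sum_{k=s+1}^t\big(F_k+\tfrac16|a_k|^2\big)\le(1+\delta)V_s.\tag{2.8}$$

Take $z\in\operatorname{Argmin}f$ and $s=1$, and add (2.7) and (2.8). The result is $\varepsilon\sum_{k\ge2}|d_k|^2\le(1+2\delta)V_1$, so the theorem follows from the claim.

We prove (2.7) by induction on $t-s$, for all intervals and base points at once. The case $t=s$ is trivial. Let $t>s$, and assume (2.7), hence (2.8), on all shorter intervals.

*Step 1: rough bounds.* The induction hypothesis gives $V_k\le(1+\delta)V_s$ for $s\le k<t$. By (2.4) and (2.6), $q_t\le31\varepsilon V_s$. Hence (2.8) holds on $[s,t]$ with $2$ in place of $1+\delta$, and

$$|x_k|^2+|d_k|^2\le30V_s\quad(s\le k\le t),\qquad\sum_{k=s+1}^t|a_k|^2\le12V_s.\tag{2.9}$$

*Step 2: excursions produce no gain.* Call $j\in[s,t]$ a *record* if $f_j=\min_{s\le i\le j}f_i$. For a record $j<t$, let $j'$ be the next record, or $j':=t$ if there is none. The blocks $]j,j']$ partition $]s,t]$. If $f_{j+1}\le f_j$, then $j'=j+1$. We show that if $f_{j+1}>f_j$, then the sum of the $q_k$ over the block is nonpositive.

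Denote by $\tilde V_k,\tilde F_k,\tilde q_k$ the quantities associated with the base point $u_j$. Since $f_j\ge f(z)$, we have $q_k\le\tilde q_k$. By (2.2), $\langle p_{j+1},d_{j+1}\rangle\ge0$. Therefore $|d_{j+1}|\le\alpha|d_j|$ and $|a_{j+1}|\ge\frac35|d_j|$. As $\tilde F_{j+1}\ge0$, we obtain

$$q_{j+1}\le\tilde q_{j+1}\le\big(\varepsilon-\tfrac3{50}\big)|d_j|^2\le-\tfrac1{20}|d_j|^2.$$

This settles the case $j'=j+1$.

If $j'\ge j+2$, note that (2.5) gives $\tilde V_{j+1}\le\tilde V_j=\alpha|d_j|^2$. Since $f_k>f_j$ for $j<k<j'$, the induction hypothesis applies on $[j+1,j'-1]$ with base point $u_j$. It yields

$$\sum_{k=j+2}^{j'-1}q_k\le\delta|d_j|^2,\qquad|d_{j'-1}|^2\le15(1+\delta)\alpha|d_j|^2\le7|d_j|^2.$$

By (2.6), $q_{j'}\le14\varepsilon|d_j|^2$. The sum over the block is thus at most $(-\frac1{20}+\delta+14\varepsilon)|d_j|^2\le0$.

Let $G$ be the set of $k\in\,]s,t]$ such that $k-1$ is a record and $q_k>0$. We have proved that

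$$\sum_{k=s+1}^tq_k\le\varepsilon\sum_{k\in G}|d_k|^2.\tag{2.10}$$

For $k\in G$ we have $|a_k|^2<6\varepsilon|d_k|^2$, so $d_k\neq0$ and $|a_k|\le|d_k|/10$. Consequently

$$F_k<\varepsilon|d_k|^2,\qquad-\langle p_k,d_k\rangle\ge\tfrac12|d_k|^2,\qquad|p_k|\le|d_k|,\qquad|d_{k-1}|\le2|d_k|.\tag{2.11}$$

It remains to bound the right-hand side of (2.10) by $\delta V_s$.

*Step 3: case* (i). In this step $C$ denotes absolute constants. We first prove a discrete Gagliardo–Nirenberg inequality. Put $B_k:=|d_k|^2d_k$ and $X:=\sum_{k=s+1}^t|d_k|^4$. Summation by parts gives

$$X=\langle B_t,x_t\rangle-\langle B_s,x_s\rangle-\sum_{k=s+1}^t\langle B_k-B_{k-1},x_{k-1}\rangle.$$

We have $|B_k-B_{k-1}|\le3(|d_k|^2+|d_{k-1}|^2)|a_k|$. By (2.9) and the Cauchy–Schwarz inequality, $X\le CV_s^2+CV_s\sqrt X$. Hence $X\le CV_s^2$.

Next, let $l<k$ be elements of $G$. Since $k-1$ is a record, $f_{k-1}\le f_l$. By (2.2) and (2.11),

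$$\frac{|d_k|^2}{2\lambda_k}\le f_{k-1}-f_k\le f_l-f(z)\le\varepsilon\,\frac{|d_l|^2}{\lambda_l}.$$

Enumerating $G$ as $k_0<k_1<\cdots$, we deduce that $|d_{k_i}|^2\le30\kappa(2\varepsilon)^iV_s$. Set

$$N:=\Big\lceil\frac{\log\kappa}{\log(1/(2\varepsilon))}\Big\rceil\le2c_0\varepsilon^{-2}+1.$$

The terms $|d_{k_i}|^2$ with $i\ge N$ add up to at most $60V_s$, and the remaining ones to at most $\sqrt{NX}$. Thus

$$\varepsilon\sum_{k\in G}|d_k|^2\le C(\sqrt{c_0}+\varepsilon)V_s.$$

This is at most $V_s/40$ if $c_0$ and $\varepsilon_0$ are small enough.

*Step 4: case* (ii). Let $j\le j'\le j''<t$ be records, and put $A:=|u_j-u_{j''}|+|d_j|$. With base point $u_{j''}$, the energy at time $j$ is at most $(1-\alpha)A^2$, because $\alpha\le1-\alpha$. The induction hypothesis on $[j,i]$ then gives, for $j<i\le j'$,

$$|u_i-u_{j''}|^2\le\alpha|u_{i-1}-u_{j''}|^2+(1+\delta)(1-\alpha)A^2.$$

Iterating, we find

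$$|u_{j'}-u_{j''}|\le(1+\delta)\big(|u_j-u_{j''}|+|d_j|\big).\tag{2.12}$$

Furthermore, if $k<l$ belong to $G$, then $f_{l-1}\le f_k$, and (2.1) gives $\langle p_k,u_k-u_{l-1}\rangle\ge0$. By (2.11), $\langle p_k,u_{k-1}-u_{l-1}\rangle\ge\frac12|d_k|^2$, and so

$$|u_{k-1}-u_{l-1}|\ge\tfrac12|d_k|.\tag{2.13}$$

For $i\ge0$ set $\rho_i:=2^{-i-1}\sqrt{30V_s}$ and $G_i:=\{k\in G:\rho_i<|d_k|\le2\rho_i\}$. These sets partition $G$. By (2.9) and (2.11)–(2.13), the points $u_{k-1}/\rho_i$, $k\in G_i$, satisfy the hypotheses of Lemma 2.4 with $D=2^{i+2}$. Therefore

$$\sum_{k\in G}|d_k|^2\le\sum_{i\ge0}C_n2^{3(i+2)/2}\,4\rho_i^2\le C_n'V_s,$$

where $C_n'$ depends only on $n$. Taking $\varepsilon_n:=\min\{10^{-3},\delta_n/C_n'\}$ completes the induction. ∎

## 3. Attracting cycles

We say that (1.1) has an *attracting cycle of oscillation $\kappa$ in $\mathbb R^n$* if there exist

- a strongly convex $f\in C^\infty(\mathbb R^n)$ with Lipschitz gradient,
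- a periodic sequence of steps of oscillation $\kappa$, and
- a nonconstant periodic solution $\{\bar u_k\}$ of (1.1),

such that $|u_k-\bar u_k|\to0$ for all solutions whose initial data are close enough to $(\bar u_{-1},\bar u_0)$. These solutions do not converge. By strong convexity, they are not minimizing either.

### 3.1. Interpolation

As in [6], we prescribe the orbit first and find the function afterwards. The next lemma is a variant of the usual convex interpolation criterion; see [13].

**Lemma 3.1.** *Let $\{u_i\}_{i\in\mathbb Z}\subset\mathbb R^n$ and $\{\lambda_i\}_{i\in\mathbb Z}\subset\,]0,\infty[$ have period $P\ge2$, and set $p_i:=(1+\alpha)u_{i-1}-u_i-\alpha u_{i-2}$. Suppose there are real numbers $\phi_0,\dots,\phi_{P-1}$ such that*

$$\phi_j>\phi_i+\lambda_i^{-1}\langle p_i,u_j-u_i\rangle\qquad\text{for all distinct }i,j\in\{0,\dots,P-1\}.\tag{3.1}$$

*Then $\{u_i\}$ is an attracting cycle for these steps and a suitable $f$.*

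*Proof.* By (3.1), the points $u_0,\dots,u_{P-1}$ are distinct. Define

$$g(x):=\max_{0\le i<P}\Big\{\phi_i+\lambda_i^{-1}\langle p_i,x-u_i\rangle+\tau|x-u_i|+\frac\tau2|x-u_i|^2\Big\}.$$

Fix $\tau>0$ so small that, near each $u_i$, the maximum is attained by the index $i$. Let $f$ be the convolution of $g$ with a standard radial mollifier of small radius $\nu$. Since $g-\frac\tau2|\cdot|^2$ is convex and Lipschitz, $f$ is smooth and strongly convex, with bounded Hessian.

By symmetry, $\nabla f(u_i)=p_i/\lambda_i$, so $\{u_i\}$ solves (1.1). By symmetry and scaling, $\nabla^2f(u_i)=\tau(1+c/\nu)I$, where $c>0$ is independent of $\nu$. For small $\nu$, the resolvent $(I+\lambda_i\nabla f)^{-1}$ is therefore $\frac14$-Lipschitz near $u_i+p_i$. The distance $e_k$ between a nearby solution and the cycle then satisfies $e_k\le\frac34\max\{e_{k-1},e_{k-2}\}$. ∎

### 3.2. A slowly expanding spiral

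When $\alpha>1/3$, an orbit that keeps turning can drift away from the origin while $f$ decreases. After it has drifted far enough, two jumps give it the momentum to climb back to its starting point. Curves that turn into ever new directions are familiar from the counterexamples to strong convergence in [4, 7]. Here a finite piece of such a curve suffices.

**Theorem 3.2.** *For every $\alpha_0<1$ there is a constant $C$ with the following property. If $1/3<\alpha\le\alpha_0$ and $\varepsilon=3\alpha-1$, then (1.1) has an attracting cycle of oscillation $\kappa$ in $\mathbb R^n$, with*

$$n\le C\varepsilon^{-2},\qquad\log\kappa\le C\varepsilon^{-2}\log(4/\varepsilon).$$

*Proof.* Set

$$\theta:=\nu\varepsilon,\qquad\sigma:=\varepsilon\theta/8\le\theta/4,\qquad m:=\lceil\sigma^{-1}\log14\rceil,$$

where $\nu>0$ will be taken small, depending only on $\alpha_0$. Until $\nu$ is fixed, the positive constants $c,C$ depend only on $\alpha_0$, and $o(1)$ refers to $\nu\to0$, uniformly in $\alpha$.

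The Gaussian kernel is positive definite, so there exist $v_0,\dots,v_m\in\mathbb R^{m+1}$ with

$$\langle v_i,v_j\rangle=\exp\big(\sigma(i+j)-\tfrac\theta2(i-j)^2\big).$$

We have $|v_0|=1$ and $14\le|v_m|\le15$. Also $|v_i-v_{i-1}|=o(1)$, and $\langle v_0,v_m\rangle=o(1)$ because $\theta m^2\ge c/\theta$. For fixed $i$, the product $\langle v_i,v_j\rangle$ increases with $j$ on $[0,i]$, while

$$\langle v_i,v_{j+1}\rangle\le e^{-\theta/4}\langle v_i,v_j\rangle\qquad\text{for }j\ge i.\tag{3.2}$$

Define a sequence of period $P:=m+3$ by

$$u_i:=v_i\quad(0\le i\le m),\qquad u_{m+1}:=\frac12v_m-\frac2\alpha v_0,\qquad u_{m+2}:=0,$$

and let $p_i$ be as in Lemma 3.1. We shall prove that

$$\langle p_i,u_i-u_j\rangle\ge c\,\varepsilon\theta\qquad\text{for }0\le i<j\le m+2.\tag{3.3}$$

Write $\xi_l:=\sigma+\theta(l+\frac12)$, so that $\langle v_i,v_j\rangle=e^{\xi_{j-i}}\langle v_{i-1},v_j\rangle$.

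(a) *The case $2\le i\le m$.* For $0\le j\le m$,

$$\langle p_i,v_j\rangle=\langle v_{i-1},v_j\rangle\,T(\xi_{j-i}),\qquad T(\xi):=1+\alpha-e^\xi-\alpha e^{-\xi-\theta}.$$

The function $T$ is concave, and $T'\le-(1-\alpha)$ on $[0,\infty[$. For small $\nu$, Taylor's formula gives

$$T(\xi_0)=\tfrac12\varepsilon\theta-(1-\alpha)\sigma+O(\theta^2)\ge\tfrac14\varepsilon\theta.$$

This is the point at which $\alpha>1/3$ is essential. Since $\langle v_{i-1},v_i\rangle\ge1/2$, we get $\langle p_i,v_i\rangle\ge\varepsilon\theta/8$, which is (3.3) for $j=m+2$.

For $i<j\le m$, (3.2) gives $\langle p_i,v_j\rangle\le\langle v_{i-1},v_i\rangle\,[T(\xi_0)-(1-\alpha)\theta]_+$. Hence

$$\langle p_i,v_i-v_j\rangle\ge\tfrac12\min\{T(\xi_0),(1-\alpha)\theta\}\ge c\,\varepsilon\theta.$$

For $j=m+1$, the preceding estimates yield

$$\langle p_i,v_i-u_{m+1}\rangle=\tfrac12\langle p_i,v_i\rangle+\tfrac12\langle p_i,v_i-v_m\rangle+\tfrac2\alpha\langle p_i,v_0\rangle\ge\tfrac1{16}\varepsilon\theta+\tfrac2\alpha\langle p_i,v_0\rangle.$$

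As $T(\log\alpha)=1-e^{-\theta}>0$, concavity shows that $T>0$ on $[\log\alpha,\xi_0]$. Thus $\langle p_i,v_0\rangle>0$ if $\xi_{-i}\ge\log\alpha$. Otherwise $\theta i\ge\log(1/\alpha_0)$, and

$$\langle p_i,v_0\rangle\ge-\langle v_i,v_0\rangle-\langle v_{i-2},v_0\rangle\ge-30e^{-\theta(i-2)^2/2}\ge-Ce^{-c/\theta}\ge-C\theta^2.$$

Since $\theta^2=\nu\varepsilon\theta$, (3.3) holds in both cases for small $\nu$.

(b) *The case $i=0$.* Here $p_0=v_0-\frac\alpha2v_m$. For $1\le j\le m$,

$$\langle p_0,v_0-v_j\rangle=1-\langle v_0,v_j\rangle+\tfrac\alpha2\langle v_m,v_j-v_0\rangle\ge1-e^{-\theta/4}.$$

For the last two values of $j$, note that $\langle p_0,v_0\rangle=1+o(1)$ and $\langle p_0,u_{m+1}\rangle=-\frac2\alpha-\frac\alpha4|v_m|^2+o(1)<0$.

(c) *The case $i=1$.* Here $p_1=(1+\alpha)v_0-v_1=\alpha v_0+o(1)$. Thus $\langle p_1,v_1\rangle=\alpha+o(1)$ and $\langle p_1,u_{m+1}\rangle=-2+o(1)$, which settles $j=m+1$ and $j=m+2$. For $2\le j\le m$, (3.2) gives

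$$\langle p_1,v_j\rangle=\langle v_0,v_j\rangle\big(1+\alpha-e^{\xi_{j-1}}\big)\le e^{-\theta/4}\langle p_1,v_1\rangle.$$

(d) *The case $i=m+1$.* Here $p_{m+1}=\frac12v_m+\frac2\alpha v_0+o(1)$, and

$$\langle p_{m+1},u_{m+1}\rangle=\tfrac14|v_m|^2-4\alpha^{-2}+o(1)\ge49-36+o(1).$$

This proves (3.3). Now fix $\nu$ and denote the right-hand side of (3.3) by $\eta$, so that $\eta$ is a constant multiple of $\varepsilon^2$. Since $|u_i|\le15$ and $|p_i|\le60$, we have $|\langle p_i,u_j-u_i\rangle|\le1800$ for all $i,j$. Set

$$r:=2+1800/\eta,\qquad\lambda_i:=r^i,\qquad\phi_i:=\eta r^{-i}\qquad(0\le i<P).$$

If $j>i$, the right-hand side of (3.1) is nonpositive by (3.3). If $j<i$, it is at most $(\eta+1800)r^{-i}<\eta r^{1-i}\le\phi_j$. So Lemma 3.1 applies, with $n=m+1$ and $\kappa=r^{m+2}$. The stated bounds follow because $m$ is at most a constant times $\varepsilon^{-2}$. ∎

*Remark 1.* The steps in this example grow geometrically and are periodically reset to their initial value.

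*Remark 2.* For $\alpha<1/2$, no such cycle exists on the real line or for a quadratic function, so a linear analysis cannot detect the phenomenon. Indeed, let $f$ be strongly convex on $\mathbb R$ with minimizer $0$, and let $\inf_k\lambda_k>0$. Put $\beta:=\alpha/(1-\alpha)<1$ and $w_k:=u_k+\beta d_k$. There are $\omega_k\ge0$ with $\sup_k\omega_k<1$ such that

$$u_k=\omega_k\big(\alpha u_{k-1}+(1-\alpha)w_{k-1}\big),\qquad w_k=\omega_kw_{k-1}-(1-\omega_k)\beta u_{k-1}.$$

Hence $\max\{|u_k|,|w_k|\}$ tends to zero geometrically. The quadratic case in $\mathbb R^n$ follows by diagonalization.

### 3.3. Resonance for inertia close to one

For $\alpha$ near $1$, one variable is enough. The orbit resembles an undamped oscillation in the potential $|x|$, and a slight modulation of the steps makes up for the dissipation.

**Theorem 3.3.** *There are absolute constants $\alpha_0<1$ and $C$ such that, for $\alpha_0\le\alpha<1$, (1.1) has an attracting cycle of oscillation $\kappa$ in $\mathbb R$ with $\log\kappa\le C\sqrt{1-\alpha}$.*

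*Proof.* Let $N:=\lceil(1-\alpha)^{-1/2}\rceil$. We may assume that $N$ is large, and we have $1-\alpha\le4/N^2$. Set

$$Q(x):=x(N-x)(1+\sigma x),\qquad\sigma:=\frac{2/(N-1)+1-\alpha}{\alpha(N-1)-1}=O(N^{-2}).$$

The value of $\sigma$ is chosen so that $\alpha Q(N-1)-Q(1)=2$. Define $u_k:=Q(k)$ for $0\le k\le N$, and extend the sequence by $u_{k+N}=-u_k$. Then $p_1=2$. On $[0,N]$ we have $Q'=O(N)$ and $Q''=-2+O(1/N)$. Hence, for $2\le k\le N$,

$$p_k=-(1-\alpha)d_k-\alpha a_k=2+O(1/N).$$

Move each of $u_1,\dots,u_N$ by at most $1/N$ so that they become positive and distinct, keeping the rule $u_{k+N}=-u_k$. We still have $p_k=2+O(1/N)$ for $1\le k\le N$.

Let $g(x):=\sqrt{x^2+\nu^2}$, with $\nu>0$ so small that $g'(u_k)\ge1-1/N$ for $1\le k\le N$. The steps $\lambda_k:=p_k/g'(u_k)$ are periodic and equal to $2+O(1/N)$. Since $g$ is strictly convex, (3.1) holds with $P=2N$ and $\phi_k=g(u_k)$. Lemma 3.1 gives the result, with $\log\kappa=O(1/N)$. ∎

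### 3.4. The critical oscillation

We can now answer the question raised in the introduction.

**Theorem 3.4.** *For $0<\alpha\le1/3$ we have $\kappa^*(\alpha)=\infty$. There are absolute constants $c,C>0$ such that, for $1/3<\alpha<1$,*

$$c\,\Psi(\alpha)\le\log\kappa^*(\alpha)\le C\,\Psi(\alpha),\qquad\Psi(\alpha):=\frac{\sqrt{1-\alpha}}{(3\alpha-1)^2}\log\frac4{3\alpha-1}.$$

*Moreover, for each such $\alpha$ there is an attracting cycle in finite dimension whose oscillation is at most $e^{C\Psi(\alpha)}$.*

*Proof.* The first assertion follows from Lemma 2.1. For $3\alpha-1\le\varepsilon_0$, the lower bound is Theorem 2.3(i). For $3\alpha-1\ge\varepsilon_0$, the function $\Psi$ is comparable to $\sqrt{1-\alpha}$. The hypothesis of Theorem 2.2 can be written as $\cosh(\frac12\log\kappa)<1/\alpha$, so

$$\log\kappa^*(\alpha)\ge2\operatorname{artanh}\sqrt{1-\alpha^2}\ge2\sqrt{1-\alpha}.$$

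The cycles, and with them the upper bound, come from Theorem 3.3 for $\alpha\ge\alpha_0$ and from Theorem 3.2 for $\alpha\le\alpha_0$. ∎

Instead of restricting the oscillation, one may restrict the dimension. Let $\alpha_n$ be the supremum of those $\bar\alpha<1$ such that, for every $\alpha\in\,]0,\bar\alpha]$, hypothesis $(h)$ alone ensures that all solutions of (1.1) in $\mathbb R^n$ converge to a minimizer.

**Corollary 3.5.** *There is an absolute constant $C$ such that $\frac13<\alpha_n\le\frac13+Cn^{-1/2}$ for all $n\ge1$.*

*Proof.* The first inequality follows from Lemma 2.1 and Theorem 2.3(ii). For large $n$, Theorem 3.2 gives a cycle in dimension at most $n$ with $3\alpha-1$ of order $n^{-1/2}$. The remaining values of $n$ are covered by enlarging $C$. ∎

## 4. Some open problems

Theorem 3.4 determines $\log\kappa^*$ only up to constant factors. It would be interesting to know whether $\log\kappa^*(\alpha)/\Psi(\alpha)$ has limits at $1/3$ and at $1$, and to compute them. The order of $\alpha_n-1/3$ is also unknown to us. Our lower bound rests on a compactness argument, while the spiral of section 3.2 uses a new dimension for each iterate and is probably wasteful.

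We have kept the inertia constant throughout. If it is also allowed to oscillate, the energy $V_k$ no longer satisfies (2.3), and the admissible region for the pairs $(\alpha_k,\lambda_k)$ remains to be found. Finally, we have assumed that $f$ attains its minimum. We do not know whether $f(u_k)\to\inf f$ under the conditions of Theorem 2.3 when $f$ is merely bounded below, as happens for the continuous system studied in [1].
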